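\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,url,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\hC}{\widehat{\mathcal{C}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sd}{\mathbin{\triangle}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\begin{document}
\title{A Short Analysis of Net-win Clustering and Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu, Xu, Srikant, Massouli\'e, Lelarge and Hajek proposed an algorithm for learning the preferences of $n$ users of $r$ types, who compare $m$ items according to the Bradley-Terry model. Their main theorem implies that $r\max\{m,n\}\log m\log^2 n$ comparisons per type suffice for almost all users. We give a short, self-contained proof of that theorem, for the same algorithm and over the whole range of its parameters. The clustering step is analyzed with one identity for singular vectors, and the estimation step by summing the likelihood equations over cuts. The only concentration tools are the inequalities of Bernstein and Chernoff.
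\end{abstract}

\section{Introduction}

A recommender system often sees only a few pairwise choices from each user. To learn what one user likes, it must find users with the same taste and pool their data. Wu et al.~\cite{Wu15} studied this task in a mixture of Bradley-Terry models. Each type of user has a score vector $\theta$, and
\[
\mathbb{P}[\text{$i$ beats $j$}]=\psi(\theta_i-\theta_j),\qquad \psi(x)=\frac{1}{1+e^{-x}}.
\]
Their algorithm represents a user by a \emph{net-win vector}, which lists the wins minus the losses of each item. It clusters these vectors spectrally and then fits each cluster by maximum likelihood. We give a new proof of their main result \cite[Theorem~2]{Wu15}, which bounds the error of this procedure.

The first simplification is in the clustering step. After scaling, the matrix of mean net-win vectors is close to a matrix with i.i.d.\ entries, so it is well conditioned. The defining equation of the singular vectors then bounds the number of misclustered users. This replaces the linearization of the model and the numerical inequality behind it, the singular value decomposition of the incidence matrix, the preliminary vector concentration bound, and the clustering argument that \cite{Wu15} imports from \cite{Xu14}.

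The second simplification is in the estimation step. We use only the first-order equations of the likelihood and the number of wins across each cut of the items, which is a binomial variable. We need neither the Hessian nor the spectral gap of a random Laplacian, which \cite{Wu15} imports from \cite{NOS17}.

This route also avoids three difficulties in the original argument. Let $K=n/r$, and let $\eta_1$ be as in \eqref{eq:eta} below. First, the computation in the proof of \cite[Lemma~5]{Wu15} yields $O(K\eta_1\log^2 n)$ exceptional users, whereas the theorem asserts $512K\eta_1$. Second, even the latter count does not rule out drawing an exceptional user as the seed of a cluster when $\eta_1$ does not tend to zero. Third, the curvature bound in the proof of \cite[Theorem~3]{Wu15} presumes that the unconstrained estimator has bounded score differences.

\subsection{Related Work}

The model, the algorithm and the main theorem are due to Wu et al.~\cite{Wu15}, and we know of no other proof of that theorem. The division of users into good and bad ones follows \cite{Wu15,Xu14}. Satpathi's thesis \cite{Satpathi}, which we know only from its abstract, gives an algorithm that clusters all users correctly with a number of comparisons within a polylogarithmic factor of a lower bound. Nguyen and Zhang \cite{NZ23} analyze spectral clustering followed by least squares when users supply full rankings.

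For a single type of user, the unconstrained maximum likelihood estimator is analyzed in \cite{SY99,HYTC20,CGZ22,BR22,HXC23,HLX26}. Those results concern a correctly specified model, whereas our clusters may be impure and depend on the outcomes. Our use of level sets of the error is inspired by the chaining arguments in \cite{SY99,HYTC20,HXC23}; see \cite{HLX26} for their relation to the Cheeger constant. Instead of iterating over level sets, we integrate once over the level sets of a square, as in the usual proof of Cheeger's inequality \cite{Chung97}.

Two other devices are borrowed. The approximation by a matrix with i.i.d.\ entries is Hoeffding's projection \cite{Hoeffding48}. Substituting ``signal plus noise'' into the equation of a singular vector is a standard step in perturbation theory; see, e.g., \cite{AFWZ20}.

\section{Problem setup}

There are $m$ items and $n=rK$ users, who form clusters $\cC_1,\dots,\cC_r$ of size $K$. Let the $\xi_{k,i}$ be i.i.d.\ uniform on $[0,1]$. Every $u\in\cC_k$ has the score vector $\theta_u=\theta_k$ given by
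\[
\theta_{k,i}=b\Big(\xi_{k,i}-\frac1m\sum_j\xi_{k,j}\Big).
\]
Let $Y_{u,ij}=1-Y_{u,ji}$ indicate that $u$ prefers $i$ to $j$. Given the scores, the $Y_{u,ij}$ with $i<j$ are independent Bernoulli variables with means $\psi(\theta_{u,i}-\theta_{u,j})$. Each is revealed independently with probability $1-\epsilon$. The data form the $n\times\binom m2$ matrix $R$, where $R_{u,ij}=2Y_{u,ij}-1$ if the outcome is revealed and $R_{u,ij}=0$ otherwise.

\subsection{Notation and Outline}

Vectors are rows, and $e_i$ is a standard basis vector. We write $\sigma_r(X)$, $\|X\|$ and $\|X\|_F$ for the $r$-th largest singular value, the spectral norm and the Frobenius norm. A \emph{cut} is a nonempty proper subset $T$ of the items. For an array $W$ we put $W(T)=\sum_{i\in T,\,j\notin T}W_{ij}$.

A constant $b_0>0$ is fixed throughout. ``With high probability'' means with probability tending to one as $m,n\to\infty$, at any relative rate, and we always take $m$ and $n$ large. The letter $C$ denotes absolute constants, and $c_0=10^{-12}$. Put $p=(1-\epsilon)/2$, $N=\max\{m,n\}$ and
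\begin{equation}\label{eq:eta}
\eta_1=\frac{rN\log m\log n}{(1-\epsilon)Km^2},\qquad
\eta_2=\sqrt{\frac{\log m}{(1-\epsilon)Km}},\qquad s=\frac{K\eta_1}{r}.
\end{equation}
Since $N\ge m$, $N\ge rK$ and $2p\le1$, these definitions give
\begin{equation}\label{eq:size}
2psm\ge\log m\log n,\qquad s\ge\frac{n}{m^2},\qquad
m^2\ge 2pm^2\ge\frac{r^2}{\eta_1}\log m\log n.
\end{equation}
In particular, $\eta_1\le r$ implies $s\le K$ and $r\le m^2$.

Section~\ref{sec:main} states the algorithm and its guarantees. Sections~\ref{sec:denoise} and~\ref{sec:steps} state the intermediate results, Section~\ref{sec:proofs} contains all proofs, and Section~\ref{sec:end} concludes.

\section{Algorithm and Main Result}\label{sec:main}

Let $A$ be the $m\times\binom m2$ matrix whose column $ij$ is $(e_i-e_j)^\top$. Algorithm~\ref{alg} is the algorithm of \cite{Wu15}, with the threshold used there.

\begin{algorithm}
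\caption{Multi-Cluster Projected Ranking \cite{Wu15}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Step 0.} Independently send each revealed entry to $\Omega_1$ alone, to $\Omega_2$ alone, or to both, with probabilities $\frac{1+\epsilon}4$, $\frac{1+\epsilon}4$ and $\frac{1-\epsilon}4$. Let $R^{(1)}$ and $R^{(2)}$ be $R$ with the entries outside $\Omega_1$ and $\Omega_2$, respectively, set to zero.
\STATE \textbf{Step 1.} Form the matrix of net-win vectors $S=R^{(1)}A^\top/\sqrt m$.
\STATE \textbf{Step 2.} Compute a best rank $r$ approximation $\tilde S$ of $S$, and set $\tau=(1-\epsilon)m/\sqrt{\log m}$. For $k=1,\dots,r$, draw a seed $u$ uniformly from the unclustered users and set $\hC_k=\{u':\|\tilde S_{u'}-\tilde S_u\|_2\le\tau\}$. Place leftover users arbitrarily.
\STATE \textbf{Step 3.} For each estimated cluster, let $W_{ij}$ count the wins of $i$ over $j$ in its rows of $R^{(2)}$. Give its users the vector $\hat\theta$ that maximizes
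\[
L(\gamma)=\sum_{i\ne j}W_{ij}\log\psi(\gamma_i-\gamma_j),\qquad\text{normalized by }\sum_i\gamma_i=0.
\]
\end{algorithmic}
\end{algorithm}

A position $(u,ij)$ lies in each of $\Omega_1,\Omega_2$ with probability $p$, and in both with probability $p^2$. Hence the two sets are independent of each other, and of the scores and outcomes. As in \cite{Wu15}, Step~2 has access only to $R^{(1)}$. If it runs out of seeds, the remaining clusters are empty. A user who lies in several clusters may receive any one of their estimates.

We need a guarantee for the clustering only when $\eta_1$ is small.

\begin{theorem}\label{thm:cluster}
Let $b\ge b_0$ and $\eta_1\le c_0$. With high probability there are a permutation $\pi$ and a set $\cB$ of users such that
\[
\cC_k\sd\hC_{\pi(k)}\subseteq\cB\quad\text{for all }k,\qquad
|\cB|\le\frac{C_1K\eta_1^2}{r\log m},
\]
where $C_1$ depends only on $b_0$.
\end{theorem}

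The following is the main theorem of \cite{Wu15}, with $K\eta_1$ exceptional users in place of $512K\eta_1$.

\begin{theorem}\label{thm:main}
Let $b\in[b_0,5]$. With high probability, all but at most $K\eta_1$ users $u$ have a well-defined estimate $\hat\theta_u$ satisfying
\[
\frac{\|\hat\theta_u-\theta_u\|_2}{\|\theta_u\|_2}\le\frac{C(e^b+1)^2}{be^b}\max\{\eta_1,\eta_2\}.
\]
Consequently, if $(1-\epsilon)Km^2>rN\log m\log^2n$, then the relative error is $O(1/\log n)$ for all but $K/\log n$ users.
\end{theorem}

\section{Denoising using Net-win Vectors}\label{sec:denoise}

Write $S=\bar S+E$, where $\bar S$ is the mean of $S$ given the scores. Let $f(x)=2\psi(x)-1=\tanh(x/2)$. The rows of $\bar S$ indexed by $\cC_k$ all equal the vector $\mu_k$ with entries
\begin{equation}\label{eq:mean}
\mu_{k,i}=\frac{p}{\sqrt m}\sum_jf(\theta_{k,i}-\theta_{k,j}).
\end{equation}
Let $M$ be the $r\times m$ matrix with rows $\mu_k$, so that $\bar S^\top\bar S=KM^\top M$. The scales of the signal and the noise are $\nu=f(b)pm$ and $\zeta=3\sqrt{pN\log n}$. In terms of the threshold,
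\begin{equation}\label{eq:scales}
\nu=\tfrac12f(b)\sqrt{\log m}\;\tau,\qquad \zeta^2=\frac{9K\eta_1}{2r}\,\tau^2.
\end{equation}

The first lemma says that the cluster means are far from linearly dependent.

\begin{lemma}\label{lem:signal}
If $b>0$ and $\eta_1\le c_0$, then $\sigma_r(M)\ge\nu/4$ with high probability.
\end{lemma}

The second bounds the noise, and its correlation with the signal.

\begin{lemma}\label{lem:noise}
If $b>0$ and $\eta_1\le c_0$, then with high probability $\|E\|\le\zeta$ and $\|E_u\bar S^\top\|_2\le2\nu\zeta$ for all $u$.
\end{lemma}

\section{User clustering and score vector estimation}\label{sec:steps}

\subsection{User clustering}

Let $\tilde S=U\Sigma V^\top$, where $U$ and $V$ hold the top $r$ singular vectors of $S$. Since $\tilde S=SVV^\top$, Step~2 in effect clusters the points $S_uV=\mu_kV+E_uV$, $u\in\cC_k$. Call $u$ \emph{good} if $\|E_uV\|_2\le\tau/2$, and \emph{bad} otherwise. When $\Sigma$ is invertible, the equation $V\Sigma=S^\top U$ gives
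\begin{equation}\label{eq:identity}
E_uV=\big(E_u\bar S^\top U+E_uE^\top U\big)\Sigma^{-1}.
\end{equation}
The first term is small for every user. The second is quadratic in the noise, so it is large for very few users. This is the whole mechanism behind Theorem~\ref{thm:cluster}.

\subsection{Score vector estimation}

The next lemma is deterministic and assumes no model for the win counts.

\begin{lemma}\label{lem:mle}
Let $0<a<1$ and $\lambda>0$. Suppose that the win counts satisfy
\begin{equation}\label{eq:cuts}
a\lambda|T||T^c|\le W(T)\le2\lambda|T||T^c|\qquad\text{for every cut }T.
\end{equation}
Then $L$ has a unique maximizer $\hat\theta$ with zero sum. For every $\theta$ with zero sum and $\max_{i,j}|\theta_i-\theta_j|\le5$,
\[
\|\hat\theta-\theta\|_2\le C_a\sqrt m\,\min\{1,\delta\},\qquad
\delta=\frac{\max_i|\partial_iL(\theta)|}{\lambda m},
\]
where $C_a$ depends only on $a$.
\end{lemma}

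Every estimated cluster that is not too small satisfies \eqref{eq:cuts}, whatever its composition. This leads to the following bound.

\begin{theorem}\label{thm:est}
Let $b\le5$ and $\eta_1\le r$. With high probability, every estimated cluster $\hC$ with $|\hC|\ge s$ has a unique estimate $\hat\theta$, and for all $k$,
\[
\|\hat\theta-\theta_k\|_2\le C\sqrt m\,\min\Big\{1,\ \eta_2+\frac{|\hC\sd\cC_k|}{K}\Big\}.
\]
\end{theorem}

\section{Proofs}\label{sec:proofs}

We prove the theorems and then the three lemmas, which are independent of one another. We use two standard inequalities.

\emph{Bernstein's inequality.} Let $X$ be a sum of independent centered $d_1\times d_2$ random matrices of norm at most $\beta$, and let $v\ge\max\{\|\E XX^\top\|,\|\E X^\top X\|\}$. Whenever $t^2\ge v+\beta t/3$ and $t>0$,
\[
\mathbb{P}[\|X\|>t]\le28\min\{d_1,d_2\}\exp\Big(-\frac{t^2/2}{v+\beta t/3}\Big).
\]
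This is \cite[Theorem~3.1]{Minsker17}, whose prefactor is $14$ times the ratio of trace to norm of the variance matrix, applied to $\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$. That ratio is at most $2\min\{d_1,d_2\}$ because $XX^\top$ and $X^\top X$ have the same trace. We use only the consequence
\begin{equation}\label{eq:bern}
\mathbb{P}\big[\|X\|>3\sqrt{vx}\,\big]\le28\min\{d_1,d_2\}\,e^{-2x}\qquad\text{for }1\le x\le v/\beta^2.
\end{equation}

\emph{Chernoff's inequality.} A sum of independent Bernoulli variables with mean $\mu$ lies in $[\mu/2,2\mu]$ except with probability $2e^{-\mu/8}$. Suppose that every cut $T$ has such a sum $X_T$, with $\E X_T\ge y|T||T^c|$ and $ym\ge80\log m$. At most $2m^j$ cuts have a smaller side of size $j$, and for these $|T||T^c|\ge jm/2$. Hence
\begin{equation}\label{eq:chern}
\mathbb{P}\big[X_T\notin[\tfrac12\E X_T,\,2\E X_T]\text{ for some }T\big]\le\sum_{j\ge1}4m^{j}m^{-5j}=O(m^{-4}).
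\end{equation}

\subsection{Proof of Theorem~\ref{thm:cluster}}

Assume the conclusions of Lemmas~\ref{lem:signal} and~\ref{lem:noise}. By \eqref{eq:scales}, $\tau=o(\nu)$ and $10\zeta/\sqrt K\le\tau/4$. Weyl's inequality gives
\[
\sigma_r(S)\ge\sqrt K\nu/4-\zeta,\qquad
\sqrt K\,\sigma_r(MV)=\sigma_r(SV-EV)\ge\sigma_r(S)-\zeta.
\]
Both quantities are therefore at least $\sqrt K\nu/5$. In particular, $\|\mu_kV-\mu_lV\|_2\ge\nu/5>3\tau$ for $k\ne l$. So two good users are within distance $\tau$ if they have the same type, and more than $2\tau$ apart otherwise.

Let $\cB$ be the set of bad users. By \eqref{eq:identity},
\[
\|E_uV\|_2\le\frac{5}{\sqrt K\nu}\big(2\nu\zeta+\|E_uE^\top U\|_2\big)\le\frac\tau4+\frac{5\|E_uE^\top U\|_2}{\sqrt K\nu}.
\]
Thus a bad user has $\|E_uE^\top U\|_2>\sqrt K\nu\tau/20$. Since $\|EE^\top U\|_F^2\le r\zeta^4$, we obtain from \eqref{eq:scales} that
\[
|\cB|\le\frac{400\,r\zeta^4}{K\nu^2\tau^2}\le\frac{C}{f(b_0)^2}\cdot\frac{K\eta_1^2}{r\log m}=o(K/r).
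\]

The ball around a good seed contains all good users of the seed's type and no other good user. So while the seeds are good, they have distinct types, and each new seed is drawn from at least $K-|\cB|$ users. The probability of ever drawing a bad seed is thus at most $r|\cB|/(K-|\cB|)=o(1)$. If all $r$ seeds are good, every good user lies in the cluster of the seed of its own type and in no other. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}

If $\eta_1\ge r$, then $K\eta_1\ge n$ and there is nothing to prove. So let $\eta_1<r$. We claim that with high probability, all but $K\eta_1$ users satisfy
\begin{equation}\label{eq:abs}
\|\hat\theta_u-\theta_u\|_2\le C\sqrt m\max\{\eta_1,\eta_2\}.
\end{equation}
If $\eta_1\le c_0$, Theorem~\ref{thm:cluster} gives $|\cB|\le K\eta_1$. Every estimated cluster then has at least $K-K\eta_1\ge s$ users, and Theorem~\ref{thm:est} gives \eqref{eq:abs} for all $u\notin\cB$. If $\eta_1>c_0$, discard the users who lie in an estimated cluster of size less than $s$. There are at most $rs=K\eta_1$ of them. By Theorem~\ref{thm:est}, all others have error at most $C\sqrt m\le C\sqrt m\,\eta_1/c_0$. This proves the claim.

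Next,
\[
\frac{\|\theta_k\|_2^2}{mb^2}=\frac1m\sum_i\xi_{k,i}^2-\Big(\frac1m\sum_i\xi_{k,i}\Big)^2.
\]
Apply \eqref{eq:bern} to the two centered sums, with $\beta=1$, $v=m$ and $x=2\log m$. Since $r\le m^2$, with high probability the right side is $1/12+o(1)$ for all $k$, and so $\|\theta_k\|_2\ge b\sqrt m/4$. Dividing \eqref{eq:abs} by this proves the error bound, as $(e^b+1)^2/e^b\ge1$.

Under the last hypothesis of the theorem, $\eta_1<1/\log n$ and $\eta_2^2=\eta_1m/(rN\log n)<1/\log^2n$. This gives the last assertion. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:est}}

Fix the scores, and put $q=\psi(-5)$ and $\lambda=p|\hC|$. By \eqref{eq:size}, both $\lambda m$ and $Km$ are at least $psm\ge\frac12\log m\log n$. We verify \eqref{eq:cuts} and then bound the gradient.

Call $u$ \emph{regular} if $Y_u(T)\ge\frac q2|T||T^c|$ for every cut. By \eqref{eq:chern}, each user is irregular with probability $O(m^{-4})$. Since $s\ge n/m^2$, Markov's inequality shows that with high probability at most $s/2$ users are irregular. Then at least half the users of $\hC$ are regular.

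Now condition on the outcomes $Y$ and the estimated clusters, which leaves the law of $\Omega_2$ unchanged. Each $W(T)$ is then binomial, with mean
\[
p\sum_{u\in\hC}Y_u(T)\in\Big[\frac q4\lambda|T||T^c|,\ \lambda|T||T^c|\Big].
\]
By \eqref{eq:chern} and a union bound over at most $r\le m^2$ clusters, \eqref{eq:cuts} holds with $a=q/8$ for all clusters of size at least $s$, with high probability. Lemma~\ref{lem:mle} now gives existence, uniqueness and the bound $C\sqrt m$.

It remains to treat the pairs $(\hC,\cC_k)$ with $|\hC\sd\cC_k|\le K/2$, for which $\lambda\ge pK/2$. Let $\omega_{u,ij}=\omega_{u,ji}$ indicate membership in $\Omega_2$, and let $Z_{u,ij}=Y_{u,ij}-\psi(\theta_{k,i}-\theta_{k,j})\in[-1,1]$. Then $\partial_iL(\theta_k)=\sum_{u\in\hC,\,j\ne i}\omega_{u,ij}Z_{u,ij}$, so
\[
|\partial_iL(\theta_k)|\le\Big|\sum_{u\in\hC,\,j\ne i}(\omega_{u,ij}-p)Z_{u,ij}\Big|+p\,\Big|\sum_{u\in\cC_k,\,j\ne i}Z_{u,ij}\Big|+pm|\hC\sd\cC_k|.
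\]
The first sum has independent centered terms under the conditioning above. The second has independent centered terms given only the scores. Apply \eqref{eq:bern} with $\beta=1$ and $x=3\log m$, taking $v=\lambda m$ and $v=Km$ respectively. Except with probability $O(m^{-6})$,
\[
\frac{|\partial_iL(\theta_k)|}{\lambda m}\le C\eta_2+\frac{2|\hC\sd\cC_k|}{K}.
\]
A union bound over the at most $r^2m\le m^5$ triples $(\hC,k,i)$ and Lemma~\ref{lem:mle} complete the proof. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:signal}}

Put $\ell=\log\min\{m,n\}$. By \eqref{eq:size}, $r\ell\le\sqrt{\eta_1}\,m\le10^{-6}m$. In particular $r=o(m)$ and $r\le e^\ell$.

On $[-1,1]$, the function $F(x)=f(bx)/f(b)$ is odd and bounded by $1$. It satisfies $xF(x)\ge x^2$ because $f$ is concave on $[0,\infty)$. Let $\xi,\xi'$ be independent and uniform on $[0,1]$, and put $g(x)=\E F(x-\xi')$. Exchanging $\xi$ and $\xi'$ shows that $\E g(\xi)=0$ and
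\[
\E[\xi g(\xi)]=\tfrac12\E[(\xi-\xi')F(\xi-\xi')]\ge\tfrac12\E(\xi-\xi')^2=\operatorname{Var}\xi=\tfrac1{12}.
\]
By Cauchy-Schwarz, $w=\E g(\xi)^2\ge1/12$. By \eqref{eq:mean}, $M=\frac{\nu}{\sqrt m}(G+H)$, where
\[
G_{ki}=g(\xi_{k,i}),\qquad H_{ki}=\frac1m\sum_j\big(F(\xi_{k,i}-\xi_{k,j})-g(\xi_{k,i})\big).
\]
Given $\xi_{k,i}$, the terms with $j\ne i$ are independent and centered with variance at most $1$, and the term $j=i$ is bounded by $1$. Hence $\E\|H\|_F^2\le r=o(m)$, and $\|H\|\le0.01\sqrt m$ with high probability.

The entries of $G$ are i.i.d. If $z_1,\dots,z_m$ are the rows of $G^\top$, then $GG^\top-mwI=\sum_i(z_i^\top z_i-wI)$. The summands are independent and centered, have norm at most $r$, and have second moment at most $rI$. Apply \eqref{eq:bern} with $\beta=r$, $v=mr$ and $x=\ell$. Except with probability $28e^{-\ell}$,
\[
\|GG^\top-mwI\|\le3\sqrt{mr\ell}\le0.003\,m.
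\]
Then $\sigma_r(G)\ge0.28\sqrt m$, and so $\sigma_r(M)\ge0.27\nu$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:noise}}

Fix the scores. The variables $\rho_{u,ij}=R^{(1)}_{u,ij}-\E R^{(1)}_{u,ij}$ are independent, bounded by $2$, and have variance at most $p$. We have
\[
E=\frac1{\sqrt m}\sum_{u,\,i<j}\rho_{u,ij}\,e_u^\top(e_i-e_j),\qquad
\langle E_u,\mu_k\rangle=\sum_{i<j}\rho_{u,ij}\,\frac{\mu_{k,i}-\mu_{k,j}}{\sqrt m}.
\]
We apply \eqref{eq:bern} to both sums. In each case $x\le v/\beta^2$ follows from \eqref{eq:size} and $s\le N$.

Since $\sum_{i<j}(e_i-e_j)^\top(e_i-e_j)\preceq mI$, we have $\E[EE^\top]\preceq pmI$ and $\E[E^\top E]\preceq pnI$. Taking $\beta=\sqrt{8/m}$, $v=pN$ and $x=\log n$ gives $\|E\|\le\zeta$, except with probability $28/n$.

In the second sum, the coefficients are at most $2\nu/m$ in absolute value, by \eqref{eq:mean}. Taking $\beta=4\nu/m$, $v=2p\nu^2$ and $x=2\log n$ gives $|\langle E_u,\mu_k\rangle|\le6\nu\sqrt{p\log n}$ for all $u$ and $k$, except with probability $28/n^2$. This bounds each of the $n$ entries of $E_u\bar S^\top$, so $\|E_u\bar S^\top\|_2\le2\nu\zeta$. \hfill$\square$

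\subsection{Proof of Lemma~\ref{lem:mle}}

Ford's criterion \cite{Ford57} states that $L$ has a unique maximizer with zero sum if $W(T)>0$ for every cut. So $\hat\theta$ exists, and $\nabla L(\hat\theta)=0$ because $L$ is invariant under shifts. If $\delta=0$, then $\hat\theta=\theta$ by concavity, so assume $\delta>0$.

Rescale $W$ so that $\lambda=1$, and let $B_{ij}=W_{ij}+W_{ji}$. By \eqref{eq:cuts}, the average of $B_{ij}$ over any $T\times T^c$ lies in $[2a,4]$. When the partial derivatives are summed over $T$, the pairs inside $T$ cancel:
\begin{equation}\label{eq:flux}
\sum_{i\in T}\partial_iL(\gamma)=\sum_{i\in T,\,j\notin T}\big(W_{ij}-B_{ij}\psi(\gamma_i-\gamma_j)\big).
\end{equation}
The gradient has zero sum, so at $\gamma=\theta$ this is at most $\delta m\min\{|T|,|T^c|\}\le2\delta|T||T^c|$.

Choose $t_0>0$, depending only on $a$, with $\psi(t_0-5)\ge1-a/8$. Let $\kappa$ be the minimum of $\psi'$ on $[-5,5+t_0]$, and note that $\kappa t_0\le\psi(t_0)-\psi(0)\le1/2$. Put
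\[
t=\min\Big\{t_0,\frac{2\delta}{a\kappa}\Big\},\qquad
h_{ij}=B_{ij}\big(\psi(\theta_i-\theta_j+t)-\psi(\hat\theta_i-\hat\theta_j)\big).
\]
By \eqref{eq:flux} at $\gamma=\hat\theta$, the average of $h_{ij}$ over $T\times T^c$ equals that of $B_{ij}\psi(\theta_i-\theta_j+t)-W_{ij}$. If $t<t_0$, this average is at least $2a\kappa t-2\delta=a\kappa t$. If $t=t_0$, each term is at least $W_{ji}-aB_{ij}/8$, so the average is at least $a/2\ge a\kappa t$. In both cases,
\begin{equation}\label{eq:h}
h(T)\ge a\kappa t\,|T||T^c|\qquad\text{for every cut }T.
\end{equation}

Let $\Delta=\hat\theta-\theta$ and $\phi_i=\Delta_i|\Delta_i|$. Apply \eqref{eq:h} to $T=\{i:\phi_i>y\}$ and integrate over $y\in\mathbb{R}$ to get
\begin{equation}\label{eq:level}
a\kappa t\sum_{\Delta_i>\Delta_j}(\phi_i-\phi_j)\le\sum_{\Delta_i>\Delta_j}(\phi_i-\phi_j)h_{ij}.
\end{equation}
For $\Delta_i>\Delta_j$, checking equal and opposite signs shows that
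\[
\tfrac12(\Delta_i-\Delta_j)^2\le\phi_i-\phi_j\le(\Delta_i-\Delta_j)(|\Delta_i|+|\Delta_j|).
\]
Since $\Delta$ has zero sum, the left side of \eqref{eq:level} is at least $\frac12a\kappa tm\|\Delta\|_2^2$. On the right, $h_{ij}\le0$ unless $\Delta_i-\Delta_j<t$, and in that case $h_{ij}\le tB_{ij}/4$ because $\psi'\le1/4$. Finally, $\sum_jB_{ij}\le4m$, by \eqref{eq:cuts} for $\{i\}$ and its complement. Therefore
\[
\tfrac12a\kappa tm\|\Delta\|_2^2\le\frac{t^2}4\sum_i|\Delta_i|\sum_jB_{ij}\le t^2m^{3/2}\|\Delta\|_2.
\]
This gives $\|\Delta\|_2\le2t\sqrt m/(a\kappa)\le C_a\sqrt m\min\{1,\delta\}$. \hfill$\square$

\section{Conclusions}\label{sec:end}

The guarantee of Wu et al.\ follows from two first-order identities, \eqref{eq:identity} for the singular vectors and \eqref{eq:flux} for the likelihood, together with standard concentration. The clustering argument never uses an upper bound on $b$. Thus, in the range $\eta_1\le c_0$, Lemma~\ref{lem:signal} also shows that the mean net-win vectors are separated for every $b\ge b_0$, a question raised at the end of \cite{Wu15}. We have made no attempt to optimize the constants.

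\begin{thebibliography}{99}

\bibitem{AFWZ20}
E.~Abbe, J.~Fan, K.~Wang, and Y.~Zhong.
Entrywise eigenvector analysis of random matrices with low expected rank.
\emph{Annals of Statistics}, 48, 2020.

\bibitem{BR22}
H.~Bong and A.~Rinaldo.
Generalized results for the existence and consistency of the MLE in the Bradley-Terry-Luce model.
In \emph{ICML}, 2022. arXiv:2110.11487.

\bibitem{CGZ22}
P.~Chen, C.~Gao, and A.~Y. Zhang.
Partial recovery for top-$k$ ranking: Optimality of MLE and suboptimality of the spectral method.
\emph{Annals of Statistics}, 50, 2022.

\bibitem{Chung97}
F.~R.~K. Chung.
\emph{Spectral Graph Theory}.
American Mathematical Society, 1997.

\bibitem{Ford57}
L.~R. Ford, Jr.
Solution of a ranking problem from binary comparisons.
\emph{American Mathematical Monthly}, 64:28--33, 1957.

\bibitem{HLX26}
R.~Han, Y.~Luo, and Y.~Xu.
Bradley-Terry model under general comparison graphs.
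arXiv:2610.06237, 2026.

\bibitem{HXC23}
R.~Han, Y.~Xu, and K.~Chen.
A general pairwise comparison model for extremely sparse networks.
\emph{Journal of the American Statistical Association}, 118, 2023.

\bibitem{HYTC20}
R.~Han, R.~Ye, C.~Tan, and K.~Chen.
Asymptotic theory of sparse Bradley-Terry model.
\emph{Annals of Applied Probability}, 30, 2020.

\bibitem{Hoeffding48}
W.~Hoeffding.
A class of statistics with asymptotically normal distribution.
\emph{Annals of Mathematical Statistics}, 19:293--325, 1948.

\bibitem{Minsker17}
S.~Minsker.
On some extensions of Bernstein's inequality for self-adjoint operators.
\emph{Statistics \& Probability Letters}, 127, 2017. arXiv:1112.5448.

\bibitem{NOS17}
S.~Negahban, S.~Oh, and D.~Shah.
Rank Centrality: Ranking from pairwise comparisons.
\emph{Operations Research}, 65, 2017. arXiv:1209.1688.

\bibitem{NZ23}
D.~Nguyen and A.~Y. Zhang.
Efficient and accurate learning of mixtures of Plackett-Luce models.
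In \emph{AAAI}, 2023. arXiv:2302.05343.

\bibitem{Satpathi}
S.~Satpathi.
M.S. thesis, University of Illinois at Urbana-Champaign.
\url{https://www.ideals.illinois.edu/items/105192}.

\bibitem{SY99}
G.~Simons and Y.-C. Yao.
Asymptotics when the number of parameters tends to infinity in the Bradley-Terry model for paired comparisons.
\emph{Annals of Statistics}, 27, 1999.

\bibitem{Wu15}
R.~Wu, J.~Xu, R.~Srikant, L.~Massouli\'e, M.~Lelarge, and B.~Hajek.
Clustering and inference from pairwise comparisons.
arXiv:1502.04631, 2015. Extended abstract in \emph{ACM SIGMETRICS}, pages 449--450, 2015.

\bibitem{Xu14}
J.~Xu, R.~Wu, K.~Zhu, B.~Hajek, R.~Srikant, and L.~Ying.
Jointly clustering rows and columns of binary matrices: Algorithms and trade-offs.
In \emph{ACM SIGMETRICS}, 2014.

\end{thebibliography}
\end{document}
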